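# Tracking Dynamics with Kolmogorov–Arnold Networks: Dimension-Free Error Estimates for Most Initial Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a learned dynamical system is usually estimated by approximating the vector field and applying Gronwall's inequality. For spline Kolmogorov–Arnold networks (KANs) of fixed shape with $G$ knots per edge, the error in a Lipschitz field on $[0,1]^d$ is at least of order $(G\log G)^{-1/d}$ in the worst case. We show that trajectories are not subject to this bound. Let $d\ge3$, and consider a Lipschitz system whose relevant trajectories stay in the unit cube. An autonomous $L$-layer KAN of width $d+1$, with free knots and unrestricted coefficients, tracks these trajectories on $[0,T]$ with error $O(G^{-L})$, outside a set of initial values of arbitrarily small measure. The constant depends neither on $d$ nor on that measure. This holds even for $L=1$, where the learned field is a sum of univariate functions. We prove a lower bound of order $G^{-L}(G\log G)^{-1/d}$, and of the exact order $G^{-1}$ for $L=1$. If every initial value must be tracked, equilibria restore the lower bound $(G\log G)^{-1/d}$ and force every hidden layer to have width at least $d$.

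## 1. Introduction

A model of a dynamical system is judged in two ways: by the governing function it proposes and by the motion it predicts. In data-driven discovery one replaces the unknown field in $\dot x=f(x)$ by a network $F$, and solves $\dot x_{\mathcal{NN}}=F(x_{\mathcal{NN}})$ to make predictions. A central question is how large the network must be, especially when the dimension $d$ is high.

Linear multistep methods (LMMs) provide a standard loss for fitting $F$ [3], and their convergence was analyzed in [4, 5]. Hu, Tian and Guo [1] combined them with two-layer B-spline KANs [2]. They estimate $F-f$ from above for targets having a two-layer representation, and from below through the VC-dimension. They then pass to $x_{\mathcal{NN}}-x$ by Gronwall's inequality. Their experiments use the shape $[d,2d+1,d]$ with a fixed grid, and the trajectory errors level off as $d$ grows to $400$. This raises the question of whether the trajectory error of such networks can be independent of the dimension.

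No argument through the vector field can give this for general Lipschitz systems. The lower bound of [1], and its counterpart for deep KANs in [6], show that approximating the field suffers from the curse of dimensionality. Li, Liu, Liverani and Zuazua [7] do obtain a dimension-independent exponent for trajectories, but they approximate the field, assume Sobolev smoothness above $d/2+2$ in the autonomous case, and have constants depending on $f$. Other results use time-dependent weights [8, 9]. For autonomous flows, [10] studies interpolation of finitely many points and obstructions to uniform approximation.

In this work we estimate the trajectory error directly. Knots are free and coefficients are unrestricted throughout. The results are as follows.

- **Upper bound (Theorem 4.1).** Let $d\ge3$, let $f$ be $\lambda$-Lipschitz in the maximum norm, and let the trajectories of interest stay in $[0,1]^d$. For $G\ge C_0k$, an $L$-layer KAN of width $d+1$ and degree $k$ tracks them on $[0,T]$ with error $e^{\lambda T}(C_0k/G)^L$, except on a set of initial values of any prescribed positive measure. The constant $C_0$ is absolute. The shape used in [1] therefore achieves $O(G^{-2})$. One layer achieves $O(G^{-1})$, although one-layer fields are not dense among vector fields.
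- **Optimality (Theorem 4.4).** For a fixed shape and degree, and exceptional sets of Lebesgue measure at most $1/32$, the worst-case error is at least $cG^{-L}(G\log G)^{-1/d}$. So $L$ is the largest exponent valid in all dimensions. For $L=1$ the lower bound is $c/G$.
- **The exceptional set is necessary (Theorem 4.5).** Without it, the worst-case error is at least $c(G\log G)^{-1/d}$. It does not tend to zero at all if a hidden layer has fewer than $d$ nodes.

The learned system has no time input and no additional state variables. Its field does not resemble $f$. Its own motion identifies the cell of the initial value, produces a number whose digits describe the required path, and then follows those digits. These are statements about expressive power, and they require parameters of very high precision (Remark 4.7).

Several ingredients are borrowed. Digit shifts in three-dimensional flows go back to Moore [11]. The storage of unlimited information in a real parameter of a dynamical system appears in [12, 13]. Table lookup by Kronecker's theorem comes from work on superexpressive activations [14, 15], and the frequencies $1/(\pi+j)$ are those of [15]. Composing sawtooth functions is the device of [16]. Our counting lemma follows [17], the finiteness argument of Lemma 4.3 is of the kind used in [20], and the degree homotopy in Theorem 4.5 is classical [21]. What is new is a mechanism that performs the lookup and the motion within an autonomous additive field, and the resulting rates for whole trajectories.

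The paper is organized as follows. Section 2 defines the networks and bounds their error as approximations of vector fields. Section 3 constructs the tracking field. Section 4 proves the error estimates and draws a consequence for LMM-based discovery.

## 2. B-Spline KANs Approximation

### 2.1. B-spline KANs framework

We write $|\cdot|$ for the maximum norm, $B(x,r)$ for the closed cube with center $x$ and radius $r$, and $I=[0,1]^d$.

**Definition 2.1 (Spline KANs).** A spline of degree $k\ge1$ with $G$ knots is a $C^{k-1}$ function on $\mathbb R$ that is a polynomial of degree at most $k$ on each interval cut out by at most $G$ points. A KAN layer is a map
$$(\Phi x)_j=\sum_i\phi_{j,i}(x_i)$$
whose edges $\phi_{j,i}$ are such splines. Each edge has its own knots. The class $\mathcal K=\mathcal K(L,N,k,G)$ consists of the maps $\mathbb R^d\to\mathbb R^d$ composed of $L$ layers with hidden widths at most $N$.

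For $L=1$ there is no hidden layer, and $F(x)=\sum_i\phi_i(x_i)$ with $\phi_i:\mathbb R\to\mathbb R^d$.

We will often prescribe a spline to be affine on some disjoint closed intervals. This costs $O(k)$ knots per interval: for $k\geq2$, convolve a piecewise linear function with a narrow centered B-spline of degree $k-2$. Two constants can be joined strictly monotonically across any given interval by the integral of a B-spline of degree $k-1$.

In all lower bounds, $G\ge2$, and $c,C$ denote positive constants depending only on $d,L,N,k$ and, later, $T$. We use two known facts.

**Lemma 2.2 ([17, 18, 19]).**

(a) If $n\ge W$, then $n$ polynomials of degree at most $D$ in $W$ real variables take at most $(8eDn/W)^W$ sign vectors.

(b) If a cube in $\mathbb R^d$ is divided into $n^d$ congruent closed subcubes, the zero set of a nonzero polynomial of degree at most $D$ meets at most $C(d,D)n^{d-1}$ of them.

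**Lemma 2.3 (Polynomial pieces).** Let $A$ be a sufficiently large integer, depending only on $d,L,N,k$. Divide $I$ into cubes of side $(AG)^{-L}$. Every $F\in\mathcal K$ is a polynomial of degree at most $k^L$ on each of these cubes, except for a fraction of at most $1/32$ of them.

*Proof.* Consider a cube on which the first $\ell\geq0$ layers are polynomial. The next layer can change its polynomial piece only on at most $CG$ level sets of nonconstant polynomials of degree at most $k^\ell$. Divide the cube into $(AG)^d$ subcubes. By Lemma 2.2(b), these level sets meet a fraction of at most $C/A$ of the subcubes. After $L$ subdivisions the discarded fraction is at most $CL/A$. ∎

### 2.2. Lower bound for the vector field

**Lemma 2.4 (Counting).** Fix $n$ tests, each of the form "$F_2(x)>0$" or "$F$ has a zero in $B(x,r)$". As $F$ ranges over $\mathcal K$, the number of answer vectors is at most $\exp(CG\log(nG))$.

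*Proof.* A network is described by at most $CG$ knots and polynomial coefficients. A test is a disjunction over the at most $G^C$ ways to select one polynomial piece on each edge. Each term of the disjunction is a first-order formula in a bounded number of parameters, and only boundedly many forms of formula occur.

By the Tarski–Seidenberg theorem, each term is a Boolean combination of at most $C$ sign conditions of degree at most $C$. All answers are therefore determined by the signs of at most $nG^C$ polynomials of bounded degree. Apply Lemma 2.2(a). ∎

Divide $I$ into $m^d$ cubes of side $1/m$. An *$m$-pattern* is a function $\sigma:I\to\{\pm1\}$ that is constant on the interior of each cube.

**Lemma 2.5.** Let $d\ge2$. There are $m\le C(G\log G)^{1/d}$ and an $m$-pattern $\sigma$ such that, for every $F\in\mathcal K$, the set $\{x\in I:\sigma(x)F_2(x)>0\}$ has measure less than $7/8$. For $L=1$ one can take $m=2$ and a pattern independent of $G$.

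*Proof.* Put $n=m^d$. Suppose that every $m$-pattern has a network for which this set has measure at least $7/8$. Translate the grid $m^{-1}\{0,\dots,m-1\}^d$ by a uniformly random vector in $(0,1/m)^d$. For each pattern, Markov's inequality shows that with probability at least $1/2$ its network has the right sign at $3n/4$ or more of the points.

Hence, for some translation, half of the $2^n$ patterns lie within Hamming distance $n/4$ of an answer vector. A Hamming ball of this radius has at most $2^ne^{-n/8}$ elements, by Hoeffding's inequality. Lemma 2.4 gives
$$\tfrac12e^{n/8}\le\exp(CG\log(nG)),$$
which fails once $n\ge C'G\log G$.

For $L=1$, take $\sigma(x)=\operatorname{sign}\big((x_1-\frac12)(x_2-\frac12)\big)$. Additivity gives
$$F_2(x)+F_2(x+\tfrac12e_1+\tfrac12e_2)=F_2(x+\tfrac12e_1)+F_2(x+\tfrac12e_2).$$
For $x_1,x_2<1/2$, at least one of these four values has the wrong sign. So the sign is wrong on a set of measure at least $1/4$. ∎

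Let $\mathcal F_d$ be the class of $1$-Lipschitz vector fields on $\mathbb R^d$ that vanish outside $I$. Put $\gamma=1/(256d)$, and let $\Gamma$ be the union of the boundaries of the $m^d$ cubes. For an $m$-pattern $\sigma$, define $f_\sigma\in\mathcal F_d$ on $I$ by
$$f_\sigma(x)=\min\{\gamma,\operatorname{dist}(x,\partial I)\}\,e_1+\sigma(x)\min\{\gamma/m,\operatorname{dist}(x,\Gamma)\}\,e_2 .$$
Call $x\in I$ a *core point* if $\operatorname{dist}(x,\partial I)\ge2\gamma$ and $\operatorname{dist}(x,\Gamma)\ge2\gamma/m$. The other points have measure at most $8d\gamma=1/32$. For a core point $x$,
$$f_\sigma=\gamma\big(e_1+\sigma(x)e_2/m\big)\quad\text{on }B(x,\gamma/m).\tag{2.1}$$

**Theorem 2.6 (Lower bound for the field).** Let $d\ge2$. There is $f\in\mathcal F_d$ such that every $F\in\mathcal K$ satisfies $|F-f|\ge c(G\log G)^{-1/d}$ on a subset of $I$ of measure greater than $1/32$. For $L=1$ the bound is $|F-f|\ge c$, with $f$ independent of $G$.

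*Proof.* Take $f=f_\sigma$ with $\sigma$ from Lemma 2.5. At a core point, $|F-f|<\gamma/m$ implies $\sigma F_2>0$. ∎

Thus discarding a small set does not help to approximate the field.

## 3. Dynamical Systems and an Additive Tracking Field

### 3.1. Notation and concepts

**Definition 3.1 (Trajectory error).** Let $x$ and $x_{\mathcal{NN}}$ solve $\dot x=f(x)$ and $\dot x_{\mathcal{NN}}=F(x_{\mathcal{NN}})$ with the same initial value $x_0$. Put
$$D_T(x_0)=\max_{0\le t\le T}|x(t)-x_{\mathcal{NN}}(t)|,$$
with $D_T(x_0)=\infty$ if $x_{\mathcal{NN}}$ does not exist on $[0,T]$.

In this section we work in magnified coordinates $y$. Fix $d\ge3$, $k\ge1$, a period $Q\ge50$ and an integer $n\ge1$. For $c\in\{0,\dots,n-1\}^d$, define the window, the cells and their numbers by
$$W=[17,17+Qn]^d,\qquad \mathcal C_c=Qc+[18,Q-5]^d,\qquad n_c=\sum_{i=1}^dn^{i-1}c_i .$$
For $0<\tau<1$, the intervals $[17,17+\tau]+Q\mathbb Z$ are called *seams*. A pair of Lipschitz functions $\rho:\mathbb R\to\mathbb R$ and $\iota:\mathbb R^d\to[0,n^d]$ is *$\tau$-admissible* if

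- $\rho(t)\equiv t\pmod Q$ for all $t\in[17,17+Qn]$ outside the seams;
- $\iota=n_c$ on $Qc+(17+\tau,17+Q)^d$ for each $c$.

For a one-layer network, $\rho$ will be the identity and $\iota$ a sum of staircase functions. General $\rho$ is needed only for deeper networks.

**Proposition 3.2.** Suppose that an admissible pair is given for every $\tau\in(0,1)$. For some of the cells, let $\gamma_c:[0,T]\to W$ be continuous paths with $\gamma_c(0)\in\mathcal C_c$ that stay at distance at least $11Q$ from $\partial W$. Then there are $\kappa>0$, $\tau\in(0,1)$ and $Q$-periodic functions $h_1,h_2,h_3:\mathbb R\to\mathbb R^d$ with the following properties.

(i) The $h_i$ vanish on $[12,16]$. Each component is a spline of degree $k$ with at most $C_1k$ knots per period, where $C_1$ is absolute.

(ii) For each of these cells, every solution of
$$\dot y=\sum_{i=1}^3h_i(\rho(y_i))+\kappa\tau\big(\pi+\iota(y)\big)e_1\tag{3.1}$$
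starting in $\mathcal C_c$ satisfies $|y(t)-\gamma_c(t)|\le10Q$ on $[0,T]$.

The rest of this section proves the proposition. The first three coordinates form a ring, with indices taken modulo $3$. They pass a number $z$ around the ring, consuming one digit at each pass. An oscillator produces the first value of $z$ from $n_c$.

### 3.2. Encoding the paths

Write $z\in(0,1)$ in base $5$, and let $S(z)=5z\bmod1$. Put $\nu(1)=1$, $\nu(3)=-1$ and $\nu(0)=\nu(2)=\nu(4)=0$. Define
$$g(z)=\begin{cases}-5,&z<0,\\ S(z)+2+Q\nu(\omega),&z\in(0,1)\text{ has first digit }\omega\ne2,\\ S(z)-6,&z\in(0,1)\text{ has first digit }2,\\ 0,&z>1.\end{cases}$$
For $4\le j\le d$, let $g_j(z)=Q$ if the digits of $z\in(0,1)$ begin with $0\,4^{2j}\,0$, and $g_j(z)=-Q$ if they begin with $0\,4^{2j+1}\,0$. Here $4^\ell$ denotes a string of $\ell$ fours. Put $g_j=0$ elsewhere on $\mathbb R$. The function $g$ has at most six jumps and each $g_j$ has four. All jumps occur at multiples of $5^{-(2d+3)}$, and the values at the jumps play no role.

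We read $z$ as a list of instructions for an *address* in $\mathbb Z^d$. At step $\ell=0,1,2,\dots$, let $\omega$ be the first digit of $S^\ell z$. The step adds $\nu(\omega)$ to the coordinate in $\{1,2,3\}$ congruent to $\ell$ modulo $3$. It also adds $g_j(S^\ell z)/Q$ to each coordinate $j\ge4$.

Any move $\delta\in\{-1,0,1\}^d$ is realized by a block of $K=3d^2$ digits, as follows.

1. Three digits from $\{0,1,3\}$ realize $\delta_1,\delta_2,\delta_3$, in the appropriate cyclic order.
2. Next comes a $0$.
3. For each $j\ge4$, append $4^{2j}0$ if $\delta_j=1$, and $4^{2j+1}0$ if $\delta_j=-1$.
4. Fill the block with zeros.

During a block, each coordinate of the address changes at most once.

For a large integer $J$, put $\Delta=T/J$ and $v=4K/\Delta$. Choose $J$ so that every $\gamma_c$ varies by at most $Q$ on time intervals of length $2\Delta+Q/v$. The addresses
$$A_{c,\ell}=\lfloor\gamma_c(\ell\Delta)/Q\rfloor+e_1,\qquad \ell=0,\dots,J,$$
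start at $c+e_1$, and consecutive ones differ by an element of $\{-1,0,1\}^d$.

Form the word consisting of the digit $2$, the $J$ blocks for these moves, and $2d+3$ zeros. Let $Z_c\subset(2/5,3/5)$ be the open interval of numbers beginning with this word. For $z\in Z_c$, none of the iterates $S^\ell z$ with $0\le \ell\le JK$ is a jump point.

### 3.3. The vector field

The field (3.1) will be $\Lambda P+R$, with a fast part $P$ and a slow part $R$. All univariate functions below are described on one period and extended periodically. We suppress $\rho$, which changes their values only on the seams.

**The fast part.** Let $a$ be a spline with values in $[0,1]$ that is positive exactly on $(-3,3)\cup(7,9)$ and equals $1$ on $[-2,2]\cup[7.5,8.5]$.

Let $\psi$ be a B-spline of degree $k$ with support $[-1,1]$ and integral $1$. Starting from the distributions
$$-g'-14\,\delta_8\qquad\text{and}\qquad-g_j',$$
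replace each Dirac mass $\delta_p$ by the *pulse* $\tau^{-1}\psi((\cdot-p)/\tau)$. Replace the remaining part $-5\cdot\mathbf 1_{(0,1)}$ of $-g'$ by a spline with values in $[-5,0]$ that agrees with it outside the $\tau$-neighborhoods of $0$ and $1$. Call the results $b$ and $b_j$, and put
$$P(y)=\sum_{i=1}^3p_i(y_i),\qquad p_i=a\,e_i+b\,e_{i+1}+\sum_{j\ge4}b_j\,e_j .$$
In the term $e_{i+1}$ the index is cyclic, so $y_3$ acts on $y_1$.

**The slow part.** Choose splines $r_1,r_2,r_3$ as follows.

- Each $r_i$ equals $v$ on $[-2,12-\tau]$, decreases to $0$ on $[12-\tau,12]$, and vanishes on $[12,16]$.
- $r_2(t)=r_3(t)=-\kappa(t-20)$ on $[18,Q-5]$.
- $0\le r_1\le v$ everywhere. Moreover $r_1=v$ on $[18,Q-3-\tau-\tau^2]$, and $r_1=0$ on the *delay interval* $[Q-3-\tau,Q-3]$.

Let $\chi$ take values in $[0,1]$, equal $1$ on the delay interval, and vanish outside $[Q-3-\tau-\tau^2,Q-2]$.

For $\Omega\ge10$, let $s$ be an odd spline with $s(u)=u$ for $|u|\le1/\Omega$ and $s(u)=0$ for $|u|\ge2/\Omega$. We also require $us(u)\ge0$ and $|s|<2/\Omega$. Put
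$$R(y)=\sum_{i=1}^3r_i(y_i)e_i+\kappa\Omega\big(s(y_2-20)e_3-s(y_3-20)e_2\big)+\frac\kappa2\chi(y_1)e_2+\kappa\tau\big(\pi+\iota(y)\big)e_1 .$$

Each component of the resulting $h_i$ has a bounded number of pulses and transitions per period, independently of $d$. This proves (i).

**The choice of $\Omega$.** Put $\theta_c=1/(\pi+n_c)$ and
$$\zeta(\theta)=\frac{1-e^{(-1+\mathrm i\Omega)\theta}}{2(1-\mathrm i\Omega)},\qquad z_c=1+\operatorname{Re}\zeta(\theta_c)-\Omega\operatorname{Im}\zeta(\theta_c).$$
Then $|\zeta(\theta)|<1/\Omega$ for $\theta\ge0$, and
$$z_c=\tfrac12+\tfrac12e^{-\theta_c}\cos(\Omega\theta_c)+O(1/\Omega).$$

The numbers $\theta_c$ are linearly independent over $\mathbb Q$, because $\pi$ is transcendental and the $n_c$ are distinct. By Kronecker's theorem, the vector $(\Omega\theta_c\bmod2\pi)_c$ comes arbitrarily close to any point of the torus for arbitrarily large $\Omega$. Since $e^{-\theta_c}>0.7$ and $Z_c\subset(2/5,3/5)$, we can fix $\Omega$ such that
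$$z_c\in Z_c\quad\text{for all the given cells}.\tag{3.2}$$

It remains to choose $\kappa$, $\tau$ and $\Lambda$, in that order.

### 3.4. The fast motion

From now on, positions of $y_1,y_2,y_3$ are quoted modulo $Q$, while displacements are real numbers. Let $\mathcal P$ consist of the jump points of $g$ and the $g_j$, together with $8$ and $17$, modulo $Q$.

Call one of the first three coordinates *silent* if it lies outside the seams and outside the supports of $b$ and the $b_j$. A silent coordinate does not act on any other coordinate through $P$.

**Lemma 3.3.** Consider $y'=P(y)$ with $\tau$ small.

(a) Let $z$ range over a compact subset of $(0,1)\setminus\mathcal P$. Start with $y_i=7.5$ and $y_{i+1}=14+z$. Let $y_{i+2}$ be within $1/4$ of $20$ if the first digit of $z$ is $2$, and within $1/4$ of $12$ otherwise. Then $y_{i+1}$ drops to $z+O(\tau)$, and afterwards rises to $2$, by time $3$. At that moment $y_i\in[8.4,9+O(\tau)]$, the displacement of $y_{i+2}$ is $g(z)+O(\tau)$, and that of $y_j$, $j\ge4$, is $g_j(z)+O(\tau)$.

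(b) Start with $y_1=-2$ and with $y_2,y_3$ within $1/4$ of $20$. Then $y_1$ reaches $2$ at time $4$. At that moment the displacement of $y_2$ is $-5+O(\tau)$, and those of $y_3,\dots,y_d$ are $O(\tau)$.

In both cases, no displacement exceeds $2Q+20$ at any intermediate time.

*Proof.* Constants in this proof are independent of $\tau$. The functions $p_i$ are bounded outside the $\tau$-neighborhood of $\mathcal P$, and their integrals in absolute value over a period are bounded. This remains true after composition with $\rho$, because $|p_i|\le C/\tau$ and a seam has length $\tau$. Also $0\le a\le1$ everywhere.

*One pulse.* Suppose that $y_\ell$ crosses a pulse of $b$ of mass $w\ne0$. Suppose that $y_{\ell+2}$ is silent with a fixed margin, and that the initial value $t_0$ of $y_{\ell+1}$ and the value $t_0+w$ are at a fixed positive distance from $\mathcal P$.

As long as $y_{\ell+2}$ is silent, $y_\ell'=1$, so the crossing takes time $2\tau$. During it,
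$$y_{\ell+1}=t_0+w\cdot(\text{fraction of the pulse traversed})+O(\tau).$$
Whenever $y_{\ell+1}$ is within $\tau$ of $\mathcal P$, this fraction lies in a fixed compact subset of $(0,1)$. The pulse then has height at least $c/\tau$, so $y_{\ell+1}$ moves in the direction of $w$ with speed at least $c/\tau$. Each such neighborhood is therefore crossed at most once, and a change of variables gives
$$\int|p_{\ell+1}(y_{\ell+1})|\,dt=O(\tau).$$
Hence $y_{\ell+2}$ moves by only $O(\tau)$ through the action of $y_{\ell+1}$, and it does remain silent. The coordinate $y_{\ell+1}$ changes by $w+O(\tau)$. Each $y_j$ changes by the mass of $b_j$ at this pulse, up to $O(\tau)$.

*Case (a).* First $y_i$ crosses the pulse at $8$. By the estimate just proved, $y_{i+1}$ drops to $z+O(\tau)$, and all coordinates other than $y_i,y_{i+1}$ change by $O(\tau)$. Then $y_i$ continues toward $9$, while $y_{i+1}$ rises at unit speed. A fixed positive time passes before $y_{i+1}$ meets its first pulse. From then on $y_i$ is silent with a fixed margin.

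We claim that, whenever $y_{i+1}$ is between pulses, the displacements of $y_{i+2}$ and $y_j$ are
$$g(z)-g(y_{i+1})+O(\tau)\qquad\text{and}\qquad g_j(z)-g_j(y_{i+1})+O(\tau).\tag{3.3}$$
By the definition of $g$, the first expression places $y_{i+2}$ within $1/4+O(\tau)$ of
$$[11,13]\cup[14,15]\cup[19,21].$$
This region is at a fixed distance from $\mathcal P$, and $p_{i+2}$ vanishes on it. So (3.3) is preserved between pulses by direct integration. It is also preserved at pulses that involve only the $b_j$. It is preserved at pulses of $b$ by the one-pulse estimate. Since $g(2)=g_j(2)=0$, the conclusion follows. The rise of $y_{i+1}$ lasts at least one unit of time, which gives the stated position of $y_i$.

*Case (b).* The same argument applies to the rise of $y_1$, with $z=-2$ and with $y_3$ silent. Here $g(-2)=-5$ and $g_j(-2)=0$, and (3.3) again keeps $y_2$ in the region displayed above.

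The bound on intermediate displacements follows from (3.3) and the formula for the motion during a pulse. ∎

### 3.5. Proof of Proposition 3.2(ii)

Write $X\approx Y$ if
$$\limsup_{\kappa\to\infty}\ \limsup_{\tau\to0}\ \limsup_{\Lambda\to\infty}\ \sup|X-Y|=0,$$
where the supremum is over initial values in the given cells. Three observations will be used repeatedly.

- The field $R$ is bounded independently of $\Lambda$. In the time variable $\Lambda t$, solutions of $\dot y=\Lambda P+R$ therefore converge to those of $y'=P$ on bounded intervals. So Lemma 3.3 applies to the full system, and the motions it describes take time $\approx0$.
- Outside those motions, $y_1,y_2,y_3$ will all be silent. A coordinate crossing a remaining part of $\{a>0\}$ has speed at least $\Lambda a+\min\{v,\kappa\tau\pi\}$. By dominated convergence, this also takes time $\approx0$.
- The last term of $R$ is $O(\tau)$ for fixed $\kappa$. It has a non-negligible effect only while $y_1$ crosses the delay interval.

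*Step 1: the initial value is forgotten.* Start in $\mathcal C_c$. Until $y_1$ reaches $Q-3$, we have $P=0$, $\iota=n_c$, and $y_4,\dots,y_d$ are constant. The coordinate $y_1$ reaches the support of $\chi$ at a time between $1/v$ and $(Q-21)/v$. Until then, $u=y_2-20$ and $w=y_3-20$ satisfy, in the time variable $\kappa t$,
$$u'=-u-\Omega s(w),\qquad w'=-w+\Omega s(u).\tag{3.4}$$
The square $[-2,Q-25]^2$ is forward invariant because $|\Omega s|<2$. The function $\int_0^us+\int_0^ws$ has derivative $-us(u)-ws(w)\le0$ along solutions. Where this derivative vanishes, (3.4) reduces to $u'=-u$, $w'=-w$. The only complete bounded orbit in that set is the origin.

By LaSalle's principle, all solutions in the square tend to the origin. The origin is linearly stable, so the convergence is uniform. Since $\kappa/v\to\infty$, we have $(u,w)\approx0$ when $y_1$ reaches the support of $\chi$.

*Step 2: the number $z_c$ is produced.* The transition of length $\tau^2$ is crossed in time at most $\tau/(\kappa\pi)$, which is negligible even in the time variable $\kappa t$. On the delay interval, $\dot y_1=\kappa\tau(\pi+n_c)$. So this interval is crossed in time exactly $\theta_c/\kappa$.

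In the region where $s$ is linear, $u+\mathrm iw$ now solves
$$(u+\mathrm iw)'=(-1+\mathrm i\Omega)(u+\mathrm iw)+\tfrac12 .$$
The solution starting at $0$ is $\zeta$, which stays strictly inside that region. Thus $u+\mathrm iw\approx\zeta(\theta_c)$ when $y_1$ leaves the delay interval.

Now $y_1$ enters the next period and reaches the position $3$ in time $\approx0$. By Lemma 3.3(b),
$$y_2\approx15+\operatorname{Re}\zeta(\theta_c),\qquad y_3\approx20+\operatorname{Im}\zeta(\theta_c).$$
Next, $y_1$ travels from $3$ to $7$ in time $\approx4/v$. Meanwhile
$$\dot w=-\kappa w,\qquad\dot y_2=-\kappa\Omega w,$$
and $y_2$ stays in $[12,16]$, where $r_2=0$. The total displacement of $y_2$ in this stage is $\approx-\Omega\operatorname{Im}\zeta(\theta_c)$. We arrive at
$$y_1=7,\qquad y_2\approx14+z_c,\qquad y_3\approx20,\qquad\lfloor y/Q\rfloor=c+e_1 .$$

*Step 3: the digits are followed.* Say that the state is *ready for $(i,z)$* if $y_i=7$, $y_{i+1}\approx14+z$, and $y_{i+2}\approx20$ or $12$ according as the first digit of $z$ is $2$ or not. By Step 2 and (3.2), the state is ready for $(1,z_c)$.

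Suppose that it is ready for $(i,z)$, where $z=S^\ell z_c$ and $\ell\le JK$, and let $\omega$ be the first digit of $z$. Then $z\notin\mathcal P$, so Lemma 3.3(a) applies. After time $\approx0$ we have
$$y_i\approx9,\qquad y_{i+1}\approx3,\qquad y_{i+2}\approx14+S(z).$$
The coordinate $y_{i+2}$ has moved by $\nu(\omega)$ periods, and each $y_j$ has moved by $\approx g_j(z)$.

In the following time $\approx4/v$, the coordinate $y_{i+1}$ travels from $3$ to $7$. The coordinate $y_i$ arrives near $12$ after time $\approx3/v$ and remains there. The coordinate $y_{i+2}$ stays essentially at rest. The terms containing $s$ and $\chi$ vanish throughout this stage.

The digit $2$ occurs only at the start of the word, so the state is now ready for $(i+1,S(z))$. Since $i+2\equiv\ell\pmod3$, the address $\lfloor y/Q\rfloor$ has changed exactly as prescribed in Section 3.2. There are finitely many steps, so the relations $\approx$ persist through all of them.

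*Step 4: the error.* The first block begins at a time $t_0\in[8/v,Q/v]$, and every block lasts $\approx4K/v=\Delta$. Fix $\kappa$, then $\tau$, then $\Lambda$, so that all the above errors are sufficiently small. The initial stages and the $J$ blocks then cover $[0,T]$.

Let $t\le T$ belong to block $\ell$, counting from $0$ and including the initial stages in block $0$. The address changes by at most one in each coordinate during a block. No coordinate moves by more than $3Q$ during a step. Hence $|y(t)-QA_{c,\ell}|\le5Q$. Moreover,
$$|QA_{c,\ell}-\gamma_c(\ell\Delta)|\le Q,\qquad|\gamma_c(\ell\Delta)-\gamma_c(t)|\le Q,$$
the latter because $|t-\ell\Delta|\le2\Delta+Q/v$. This proves the bound. It also shows that the solution stays in $W$, as the use of admissibility requires. ∎

## 4. Convergence Analysis

### 4.1. Upper bound for trajectories

**Theorem 4.1.** There is an absolute constant $C_0$ with the following property. Let $d\ge3$, $k,L\ge1$, $G\ge C_0k$, and $T,\eta>0$. Let $f$ be $\lambda$-Lipschitz on $\mathbb R^d$. Let $\mu$ be a Borel probability measure such that the solutions starting in $\operatorname{supp}\mu$ stay in $I$ on $[0,T]$. Then there is a globally Lipschitz $F\in\mathcal K(L,d+1,k,G)$ with
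$$\mu\Big\{x_0:\ D_T(x_0)>e^{\lambda T}\Big(\frac{C_0k}{G}\Big)^{L}\Big\}\le\eta .$$

*Proof.* Let $q\ge48$ be an integer, and put $n=q^L$, $m=n/2$ and $Q=\max\{50,23d/\eta\}$. Use the coordinates
$$y=Q(mx+n/4)+\xi,\qquad\xi\in[0,Q)^d .$$
The image of $I$ is at distance at least $11Q$ from $\partial W$. For a uniformly random $\xi$, a given point of $I$ misses the cells with probability at most $23d/Q$. So we can fix $\xi$ such that the points missing the cells have $\mu$-measure at most $\eta$.

In each cell that meets the image of $\operatorname{supp}\mu$, choose one such point, and let $\gamma_c$ be its true trajectory in the new coordinates. Two initial values in the same cell are within $1/m$ in the original coordinates. Their true trajectories are therefore within $e^{\lambda T}/m$. For the field of Proposition 3.2, transformed back, we obtain
$$D_T\le\frac{e^{\lambda T}+10}{m}\le22\,e^{\lambda T}q^{-L}\tag{4.1}$$
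at all points of $\operatorname{supp}\mu$ that lie in cells.

It remains to supply admissible pairs for which (3.1) is a network. For $0\le j<L$, let $E_j$ be a nondecreasing spline that rises from $\ell-1$ to $\ell$ on the interval
$$[17+Qq^j\ell,\ 17+Qq^j\ell+\tau],\qquad\ell=1,\dots,q-1,$$
and is constant between and beyond these intervals. It has $O(kq)$ knots. Given $t$, put $t^{(L-1)}=t$ and
$$t^{(j-1)}=t^{(j)}-Qq^jE_j(t^{(j)}),\qquad j=L-1,\dots,1 .$$
For $t\in[17,17+Qn]$ outside the seams, the numbers $E_j(t^{(j)})$ are the base-$q$ digits of $\lfloor(t-17)/Q\rfloor$. Therefore
$$\rho(t)=t^{(0)},\qquad\iota(y)=\sum_{i=1}^dn^{i-1}\sum_{j=0}^{L-1}q^jE_j\big(y_i^{(j)}\big)$$
form an admissible pair.

Each of the first $L-1$ layers performs one subtraction in each of $d$ nodes, and accumulates the corresponding terms of $\iota$ in one more node. The last layer adds the terms containing $E_0$ and applies $h_1,h_2,h_3$. On $[17,17+Qn]$ the function $\rho$ takes values in $[17,17+Qq+\tau]$. We may thus replace the $h_i$ by zero outside $[16,16+Q(q+1)]$ without changing the field on $W$.

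Every edge now has at most $C_2kq$ knots, with $C_2$ absolute, and is globally Lipschitz. The affine change of coordinates is absorbed in the first and last layers. Take $q=\lfloor G/(C_2k)\rfloor$ in (4.1) and choose $C_0$ large. ∎

**Corollary 4.2.** Under the hypotheses of Theorem 4.1, each of the following errors is attained outside a set of $\mu$-measure at most $\eta$:

(a) $e^{\lambda T}(C_0k/G)^2$, by a KAN of shape $[d,2d+1,d]$;

(b) $e^{\lambda T}C_0k/G$, by an additive field $F(x)=\sum_i\phi_i(x_i)$;

(c) $e^{\lambda T}C_0k/G$, by a KAN of shape $[d,4,d]$.

*Proof.* Parts (a) and (b) are the cases $L=2$ and $L=1$. For (c), take the field in (b) and use $y_1,y_2,y_3,\iota(y)$ as the hidden nodes. ∎

### 4.2. Lower bound for trajectories

The next lemma says that a polynomial field whose orbit stays near a hyperplane must be nearly tangent to it.

**Lemma 4.3.** Let $V$ be a polynomial vector field of degree at most $D$ with $|V|\le1$ on $[-1,1]^d$. Let $X'=V(X)$ with $X(0)=0$. For every linear form $\ell$,
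$$|\ell(V(0))|\le C(d,D)\max_{0\le t\le1}|\ell(X(t))| .$$

*Proof.* Normalize $\ell$. Define $q_0=\ell(X)$ and $q_{j+1}=V\cdot\nabla q_j$, regarded as polynomials in $X$ and in the coefficients of $V$ and $\ell$. By Hilbert's basis theorem, there are $n\ge2$ and polynomials $a_j$, depending only on $d$ and $D$, with $q_n=\sum_{j<n}a_jq_j$.

The solution stays in $[-1,1]^d$ on $[0,1]$, and the coefficients of $V$ are bounded. Thus $w(t)=\ell(X(t))$ satisfies
$$\|w^{(n)}\|_\infty\le C\sum_{j<n}\|w^{(j)}\|_\infty\quad\text{on }[0,1].$$
The interpolation inequalities $\|w^{(j)}\|_\infty\le\delta\|w^{(n)}\|_\infty+C_\delta\|w\|_\infty$, for $j<n$, give first $\|w^{(n)}\|_\infty\le C\|w\|_\infty$ and then $\|w'\|_\infty\le C\|w\|_\infty$. ∎

**Theorem 4.4.** Fix $d\ge2$, $L,N,k$ and $T>0$. For every $G\ge2$ there is $f\in\mathcal F_d$ such that every $F\in\mathcal K$ satisfies
$$D_T>c\,G^{-L}(G\log G)^{-1/d}$$
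on a subset of $I$ of Lebesgue measure greater than $1/32$. For $L=1$ the right side can be replaced by $c/G$.

*Proof.* Take $m$ and $\sigma$ from Lemma 2.5, and put $f=f_\sigma$. Divide $I$ into cubes of side $(AG)^{-L}$ as in Lemma 2.3, and let $r=(AG)^{-L}/(128d)$. Since $m\le CG$, we can take the constant $A$ so large that $2r\le\gamma/m$ and $t_1:=2r/\gamma\le T$.

Suppose that $D_T\le\varepsilon$ outside a set of measure at most $1/32$, where $\varepsilon=c_1r/m$ and $c_1$ is a small constant. Discard this set and also the following:

- the points that are not core points, of measure at most $1/32$;
- the cubes on which $F$ is not a polynomial of degree at most $k^L$, of measure at most $1/32$;
- the points within $r$ of the boundary of their cube, of measure at most $1/64$;
- in each remaining cube $U$, the points where $|F|<c_2\max_U|F|$.

The last set has measure at most $1/64$ for a suitable $c_2=c_2(d,k,L)>0$. This follows from compactness of the unit sphere in a space of polynomials, because the zero set of a nonzero polynomial is null. What remains has measure at least $7/8$.

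Let $x$ be a remaining point, let $U$ be its cube, and put $M_U=\max_U|F|$. By (2.1), the true solution is $x+t\gamma(e_1+\sigma(x)e_2/m)$ for $t\le t_1$. At time $t_1$ it has moved by $2r$, so the network solution has left $B(x,r)$. Hence $M_U>0$ and $r/M_U\le t_1$.

The rescaled solution
$$X(t)=\frac{x_{\mathcal{NN}}(rt/M_U)-x}{r},\qquad0\le t\le1,$$
solves $X'=V(X)$ with $V(X)=F(x+rX)/M_U$. It stays within $\varepsilon/r$ of the ray spanned by $e_1+\sigma(x)e_2/m$. Lemma 4.3 gives
$$|V_2(0)-\sigma(x)V_1(0)/m|\le C\varepsilon/r,\qquad|V_j(0)|\le C\varepsilon/r\quad(j\ge3).$$
Since $|V(0)|\ge c_2$, it follows for small $c_1$ that $|V_1(0)|\ge c_2/2$. Also $X_1\ge-\varepsilon/r$ and $|X''|\le C$, which excludes $V_1(0)\le-c_2/2$. Consequently
$$\sigma(x)V_2(0)\ge\frac{c_2}{2m}-\frac{Cc_1}{m}>0 .$$
So $\sigma F_2>0$ on a set of measure at least $7/8$, contradicting Lemma 2.5. Finally, $\varepsilon\ge cG^{-L}/m$, and $m=2$ when $L=1$. ∎

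Fields in $\mathcal F_d$ leave $I$ invariant, so Theorem 4.1 applies to them with Lebesgue measure. For $d\ge3$, $N\ge d+1$ and $0<\eta\le1/32$, the best worst-case error outside a set of measure $\eta$ therefore lies between
$$c\,G^{-L}(G\log G)^{-1/d}\qquad\text{and}\qquad C\,G^{-L}$$
for large $G$. For one layer its order is exactly $G^{-1}$.

### 4.3. Error estimates for all initial values

**Theorem 4.5.** Let $d\ge2$ and $T>0$.

(a) Fix $L,N,k$. For every $G\ge2$ there is $f\in\mathcal F_d$ such that every $F\in\mathcal K$ satisfies $\sup_ID_T\ge c(G\log G)^{-1/d}$.

(b) There are $f\in\mathcal F_d$ and $c(T)>0$ such that $\sup_ID_T\ge c(T)$ for every KAN with a hidden layer of fewer than $d$ nodes, whatever its depth, degree and number of knots.

*Proof.* Let $\xi_j$ be the centers of the $m^d$ cubes of side $1/m$. Put $r=1/(6m)$ and $B_j=B(\xi_j,r)$, and define
$$\varphi_j(x)=\min\{1,(2-|x-\xi_j|/r)_+\}.$$
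For a set $\Sigma$ of indices, let
$$f_\Sigma(x)=\frac14\Big[\Big(1-\sum_{j\in\Sigma}\varphi_j(x)\Big)\min\{r,\operatorname{dist}(x,\mathbb R^d\setminus I)\}\,e_1+\sum_{j\in\Sigma}\varphi_j(x)(\xi_j-x)\Big].$$
The supports of the $\varphi_j$ are disjoint. On the support of $\varphi_j$, $j\in\Sigma$, the bracket equals $re_1+\varphi_j(x)(\xi_j-x-re_1)$, which is $4$-Lipschitz. Hence $f_\Sigma\in\mathcal F_d$.

Put $t_1=\min\{T,1\}$ and $\varepsilon=\frac r2(1-e^{-t_1/8})$. Suppose that $F$ satisfies $D_T\le\varepsilon$ on all of $I$ for the target $f_\Sigma$. We show that $F$ has a zero in $B_j$ exactly when $j\in\Sigma$.

If $j\notin\Sigma$, every true solution starting in $B_j$ moves by $rt_1/4>\varepsilon$ in time $t_1$. So $F$ has no zero there.

If $j\in\Sigma$, the true solution starting at $x\in B_j$ is $\xi_j+e^{-t/4}(x-\xi_j)$. The flow $\Psi_t$ of $F$ therefore maps $B_j$ into its interior for all $t\in[t_1/2,t_1]$. No point of $\partial B_j$ can be an equilibrium or have a period in $(0,t_1]$, since a multiple of that period would lie in $[t_1/2,t_1]$. Hence
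$$\frac{\Psi_t(x)-x}{t},\qquad0\le t\le t_1,$$
interpreted as $F(x)$ at $t=0$, is a nonvanishing homotopy on $\partial B_j$. Since $\Psi_{t_1}(x)$ is interior, a straight-line homotopy continues it to $\xi_j-x$. So $F$ has Brouwer degree $(-1)^d$ on $B_j$, and $F(B_j)$ contains a neighborhood of $0$.

If every $f_\Sigma$ could be tracked in this way within $\mathcal K$, the tests "$F$ has a zero in $B_j$" would have $2^{m^d}$ answer vectors. By Lemma 2.4, this is impossible for some $m\le C(G\log G)^{1/d}$. This proves (a).

For (b), take $m=1$ and let $\Sigma$ contain the single index. A network with a hidden layer of width $N'<d$ has its range inside a locally Lipschitz image of $\mathbb R^{N'}$. That set is null in $\mathbb R^d$, so it contains no neighborhood of $0$. ∎

The function $D_T$ is continuous for the networks of Theorem 4.1. A bound for almost every initial value in $I$ would thus hold for all of them. By Theorem 4.5, the exceptional set in Theorem 4.1 cannot be made null.

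### 4.4. Consequences for the discovery of dynamics

Consider a consistent $M$-step method with coefficients $\alpha_j,\beta_j$ and $\bar\beta=\sum_j\beta_j\ne0$. For exact data $x_n=x(nh)$, $h=T/N_1$, its loss is
$$J_h(F;x_0)=\frac1{N_1-M+1}\sum_{n=M}^{N_1}\Big|\sum_{j=0}^M\beta_jF(x_{n-j})-\frac1h\sum_{j=0}^M\alpha_jx_{n-j}\Big|^2 .$$

**Corollary 4.6.** Let $d\ge3$ and $T>0$. There are $f\in\mathcal F_d$ and $c>0$ with the following two properties.

(a) Every one-layer KAN $F$, with any number of knots, satisfies
$$\lim_{h\to0}\int_IJ_h(F;x_0)\,dx_0\ge c\bar\beta^2 .$$

(b) For every $\varepsilon,\eta>0$, some one-layer KAN satisfies $D_T\le\varepsilon$ outside a subset of $I$ of measure at most $\eta$.

*Proof.* Take the field of Theorem 2.6 for $L=1$. By consistency, the limit in (a) equals
$$\frac{\bar\beta^2}{T}\int_0^T\!\!\int_I|F-f|^2(x(t))\,dx_0\,dt .$$
The true flow maps $I$ onto itself and expands volume by at most $e^{dT}$. So the limit is at least $\bar\beta^2e^{-dT}\int_I|F-f|^2$, and Theorem 2.6 gives (a). Part (b) is Theorem 4.1. ∎

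A model class can therefore predict almost all trajectories arbitrarily well while failing to recover the governing function. In particular, accurate trajectories do not certify a discovered equation. Nor can the rate of Theorem 4.1 be derived from a small multistep residual.

**Remark 4.7 (Precision).** Our networks have very close knots and very large coefficients, and we make no claim that training finds them. Some such cost is unavoidable. For $t=\min\{T,1\}/m$, formula (2.1) shows that the second coordinate of a core point moves by $\sigma(x)\gamma t/m$. Suppose that one field tracks both $f_\sigma$ and $f_{\sigma'}$ with error less than $\gamma t/m$, each outside a set of measure $1/32$. Then $\sigma$ and $\sigma'$ differ on at most $1/8$ of the cubes. At least $e^{m^d/8}$ distinct fields are therefore needed for all the patterns. So any description achieving accuracy $\varepsilon$ on $\mathcal F_d$ needs at least $c\varepsilon^{-d/2}$ bits. Theorem 4.1 removes the curse of dimensionality from the number of real parameters, but not from their total precision.

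**Remark 4.8 (Open questions).** We have not determined whether the factor $(G\log G)^{-1/d}$ in Theorem 4.4 can be removed for $L\ge2$. We also do not know the rates for $d=2$ or for uniform knots. Finally, Theorem 4.5 uses equilibria in an essential way. It is natural to ask whether a dimension-independent exponent holds for all initial values in a compact set that contains no equilibrium.
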